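\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\I}{\mathbf{I}}

\title{Federated Learning with Local Differential Privacy:\\ The Exact Trade-off between Privacy, Utility, and Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In federated learning (FL), each user may limit both what its messages reveal and how many bits they occupy. For smooth, strongly convex losses, the best utility under local differential privacy (LDP) has been known up to constant and logarithmic factors. We determine its leading constant, jointly with the transmission rate, when the dimension $d$ and the number of users are large. Suppose user $k$ has weight $p_k$, holds $n_k$ records, uploads $dR_k$ bits in total, and has a privacy level $(\epsilon_k,\delta_k)$ for which the Gaussian mechanism needs the noise multiplier $\sigma_k$. With gradient bound $G$ and strong convexity $\lambda$, the minimax excess loss is
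\[
(1+o(1))\,\frac{G^2}{2\lambda}\sum_k p_k^2\max\Big\{\frac{4d\sigma_k^2}{n_k^2},\ \frac1{4^{R_k}-1}\Big\}.
\]
A gradient method with predictive coding attains this value, and the converse covers all interactive protocols. The constant is attained for losses with a Lipschitz Hessian. Without that assumption the squared parameter error is still determined exactly, and the loss within a factor $3.2$. The privacy term of the converse requires $n_k\delta_k\gg d\ln n_k$.
\end{abstract}

\section{Introduction}

Differential privacy (DP) bounds the influence of a single record on what an observer sees. In federated learning (FL) \cite{mcmahan} the observer is the server, so the guarantee must hold locally for each user's messages, and these messages also pass through a link of limited capacity. Kim, G\"unl\"u, and Schaefer \cite{kgs} study privacy, utility, and transmission rate together for federated stochastic gradient descent (FedSGD) with local differential privacy (LDP). They give a sufficient noise variance, a utility bound for smooth and strongly convex losses, and a bound on the differential entropy of one noisy gradient, but no converse. Under the same notion of privacy, error rates that are optimal up to logarithmic factors are obtained in \cite{lowy,gao}, and for M-estimation under Gaussian DP in \cite{auddy}. These works count rounds of real-valued messages. Bits are counted in \cite{salgia}, which gives order-wise bounds for general convex losses with $\tilde\cO(d^2)$ bits per user. Sharper statements are available for a single mean estimate. With one record per user and pure LDP, only the more stringent of the privacy and rate constraints affects the order of the error \cite{trilemma}, and the structure of optimal schemes is studied in \cite{isik}. One use of a Gaussian mechanism can be compressed to about its mutual information, at some cost in $(\epsilon,\delta)$ \cite{ppr}. The Gaussian mechanism is asymptotically optimal among additive-noise mechanisms in high dimension \cite{wei}. Without privacy, the rate needed for an unbiased aggregate in one round is found in \cite{zhang} for a Gaussian model of the gradients. We know of no earlier result that gives the leading constant for a whole training run under both constraints.

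Our contribution is such a result, for worst-case data and heterogeneous users. It shows that an entire run of iterative optimization costs, to first order, no more privacy and no more bits than one aggregation of the users' gradients. The condition number and the number of iterations both disappear from the leading term. The protocol combines three known ideas: geometrically decreasing noise \cite{hong}, coding of gradient differences \cite{diana,dqgd}, and simulation of a noisy channel with a random codebook \cite{cuff,havasi}, which is applied to DP in \cite{dprec,shah}. The new step is to couple them through one schedule. Under this schedule the optimization error, the privacy cost, and the bit count all telescope, the last as in successive refinement of a Gaussian source \cite{equitz}. The converse joins a variant of the quadratic Gaussian CEO bound \cite{oohama}, proved with a van Trees-type argument \cite{gill}, to a single-user privacy bound. The latter applies the test and the supporting line of \cite{wei} to individual records, in the manner of fingerprinting \cite{buv}.

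\section{System Model}

\subsection{Federated learning with a bit budget}
There are $K$ users, and user $k$ holds a dataset $\mathcal D_k$ of $n_k$ records. The loss is public and has the form $\ell(\w,x)=f(\w,x)+r(\w)$ for $\w\in\mathbb R^d$, where the regularizer satisfies $\nabla r(\mathbf 0)=\mathbf 0$. Given weights $p_k>0$ that sum to one, for instance $p_k\propto n_k$, put
\[
F_k(\w)=\frac1{n_k}\sum_{x\in\mathcal D_k}f(\w,x),\qquad \cL(\w)=r(\w)+\sum_{k=1}^Kp_kF_k(\w).
\]
We call the loss \emph{regular} if $\norm{\nabla f(\w,x)}\le G$, each $\nabla f(\cdot,x)$ is $\mu$-Lipschitz, and $\cL$ is $\lambda$-strongly convex and $\mu$-smooth for all datasets. Regularized logistic regression with bounded features is an example. We write $\kappa=\mu/\lambda$, and $\w^*$ denotes the minimizer of $\cL$.

A protocol uses a public random seed and has finitely many steps. In each step the server selects a user, based on the seed and the bits received so far. That user replies with one bit, computed from the same information, its dataset, and its private coins. The \emph{transcript} $\Pi$ consists of the seed and all bits, and the output $\hat\w$ is a function of $\Pi$. User $k$ has \emph{transmission rate} $R_k>0$ if it sends at most $dR_k$ bits during the whole protocol. The downlink is not charged. The model includes quantized FedSGD with any sampling probabilities and clipping thresholds, as well as local training.

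\subsection{Local differential privacy}
A protocol is $(\epsilon_k,\delta_k)$-LDP for user $k$, with $\epsilon_k,\delta_k>0$, if
\[
\Pr[\Pi\in\mathcal S\mid\mathcal D_k]\le e^{\epsilon_k}\Pr[\Pi\in\mathcal S\mid\mathcal D_k']+\delta_k
\]
for all events $\mathcal S$, all $\mathcal D_k,\mathcal D'_k$ that differ in one record, and all fixed datasets of the other users. The observer therefore knows the seed. A protocol is \emph{admissible} if it meets the privacy and rate constraints of all users.

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density, and define
\[
H(\epsilon,\sigma)=\Phi\Big(\frac1{2\sigma}-\epsilon\sigma\Big)-e^\epsilon\Phi\Big(-\frac1{2\sigma}-\epsilon\sigma\Big),\qquad H(\epsilon,0)=1 .
\]
Adding $\cN(\mathbf 0,\sigma^2\I)$ to a query of sensitivity one is $(\epsilon,\delta)$-DP exactly when $\delta\ge H(\epsilon,\sigma)$ \cite{balle}. We define $\sigma_k$ by $H(\epsilon_k,\sigma_k)=\delta_k$. This multiplier describes the budget of the whole run and does not depend on the number of rounds.

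\section{The Trade-off between Privacy, Utility, and Transmission Rate}

We first state matching achievability and converse bounds, and then compare them with earlier guarantees.

\subsection{Theoretical Analysis}
As in \cite{kgs}, the utility is $\mathcal U=1/\E[\cL(\hat\w)-\cL(\w^*)]$. Define
\begin{equation}\label{eq:def}
\nu_k=\max\Big\{\frac{4d\sigma_k^2}{n_k^2},\frac1{4^{R_k}-1}\Big\},\qquad
V=\sum_{k=1}^Kp_k^2\nu_k,\qquad
\Lambda=\ln\Big(\frac KV\max_k\frac{e^{\epsilon_k}}{\delta_k}\Big).
\end{equation}
User $k$ is \emph{privacy-limited} if the first entry of its maximum is the larger one, and \emph{rate-limited} otherwise. In the theorem and its proof, constants hidden by $\cO(\cdot)$ are absolute. The complete proof is in Appendix~\ref{app}.

\begin{theorem}\label{thm}
There is an absolute constant $\gamma_0>0$ such that the following holds whenever $V\le\gamma\le\gamma_0$ and $\sigma_k\ge1$ for all $k$.

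\smallskip\noindent\textup{(a) Achievability.} Suppose that
\begin{equation}\label{eq:condA}
\kappa^2\Lambda^3\Big(V+\sum_kp_k^2\Big)\le\gamma^4
\qquad\text{and}\qquad
\kappa\Lambda^4\le\gamma^4d\min\{1,R_k\}\quad\text{for all }k.
\end{equation}
Then there is an admissible protocol with $T=\lceil\kappa\Lambda/\gamma\rceil$ rounds and two outputs $\hat\w,\bar\w$ such that, for every regular loss and all datasets,
\begin{equation}\label{eq:ach1}
\E\norm{\hat\w-\w^*}^2\le(1+\cO(\gamma))\frac{G^2V}{\lambda^2},\qquad
\E[\cL(\bar\w)-\cL(\w^*)]\le3.2\,\frac{G^2V}{2\lambda}.
\end{equation}
If, in addition, $\nabla^2\cL$ is $M$-Lipschitz in operator norm and $MG\Lambda\sqrt{\kappa V}\le\gamma\lambda^2$, then
\begin{equation}\label{eq:ach2}
\E[\cL(\hat\w)-\cL(\w^*)]\le(1+\cO(\gamma))\frac{G^2V}{2\lambda}.
\end{equation}

\noindent\textup{(b) Converse.} Suppose that $\Lambda\le\gamma^3d$ and that
\begin{align}
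e^{\epsilon_k}d\ln(2n_k)&\le\gamma^3\min\{1,\epsilon_k\}\,n_k\delta_k&&\text{for privacy-limited users,}\label{eq:condP}\\
p_k^2\nu_k^2&\le\gamma^2V&&\text{for rate-limited users.}\label{eq:condR}
\end{align}
Consider the regular loss $\ell(\w,x)=-\ip{\w}{x}+\frac\lambda2\norm\w^2$ with $\norm x\le G$. For every admissible protocol there are datasets on which
\begin{equation}\label{eq:conv}
\E[\cL(\hat\w)-\cL(\w^*)]=\frac\lambda2\E\norm{\hat\w-\w^*}^2\ge(1-\cO(\gamma))\frac{G^2V}{2\lambda}.
\end{equation}
\end{theorem}

\begin{proof}[Proof Sketch]
The server runs gradient descent with a constant step. The precision of each user's noisy gradient grows at the same geometric rate at which the squared error falls, and the precisions add up to that of a single Gaussian mechanism. Each user encodes only the difference between its gradient and a prediction formed from its past messages. With many users the iterate moves little compared with one user's prediction error, so each user is in effect refining a fixed vector. A randomized codebook encoder makes the quantization noise serve as the privacy noise. For the converse, users with independent data remain independent given the transcript, so their errors add. Rate-limited users are given a small common component, which prevents the server from trading variance for bias.
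\end{proof}

When all hypotheses hold, the best utility that can be guaranteed is thus
\[
\mathcal U^*=(1\pm\cO(\gamma))\,\frac{2\lambda}{G^2V}.
\]
Privacy and rate enter \eqref{eq:def} through a maximum and not through a sum. Each user has a critical rate
\[
R_k^*=\frac12\log_2\Big(1+\frac{n_k^2}{4d\sigma_k^2}\Big).
\]
Below $R_k^*$ its privacy requirement costs nothing to first order, and above $R^*_k$ further bits are useless. In particular, stronger privacy lowers the rate that is worth providing.

The hypotheses can hold simultaneously. Fix $G,\lambda,\mu,M$ and a common privacy level with $\sigma_k\ge1$. Take $K=d$, $p_k=1/K$, $d^2\le n_k\le d^3$, and any common rate $R\ge1/10$. Then $\Lambda=\cO(\ln d)$, and for large $d$ all conditions hold with $\gamma=d^{-1/5}$, on both sides of the critical rate.

Condition \eqref{eq:condP} restricts the result. For smaller $\delta_k$, part (a) still applies, and part (b) can be applied with a larger $\delta_k'$ for which its hypotheses hold. For fixed $\epsilon_k$ this loses a factor of about $\ln(1/\delta_k)/\ln(1/\delta'_k)$ in the privacy term, and we do not claim that the constant is sharp there. The theorem is information-theoretic: the codebooks are exponentially large, and $\gamma_0$ is not optimized.

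\subsection{Comparison with Earlier Bounds}
Table~\ref{tab} considers $K$ identical users. In \cite[Theorem~1]{kgs}, with expected batch size $B$, the noise variance grows linearly in $T$. The table shows the limit of the resulting bound for large $T$, to leading order as $\delta\to0$ with $\epsilon$ fixed and $B\ll n$. In that limit $\sigma^2\sim2\ln(1/\delta)/\epsilon^2$. At the critical rate, our bound is therefore smaller by the factor $2\kappa B^2$.

\begin{table}[ht]
\centering
\caption{Excess empirical loss for strongly convex objectives and identical users.}\label{tab}
\renewcommand{\arraystretch}{2}
\begin{tabular}{|c|c|c|c|}
\hline
Result&Excess loss&Uplink per user&Converse\\\hline\hline
Theorem~\ref{thm}&$\dfrac{(1+o(1))G^2}{2\lambda K}\max\Big\{\dfrac{4d\sigma^2}{n^2},\dfrac1{4^R-1}\Big\}$&$dR$ bits in total&same constant\\\hline
\cite{kgs}&$\dfrac{8\mu G^2B^2d\ln(1/\delta)}{\lambda^2Kn^2\epsilon^2}$&$T$ real vectors&none\\\hline
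\cite{lowy}&$\tilde\cO\Big(\dfrac{G^2d\ln(1/\delta)}{\lambda Kn^2\epsilon^2}\Big)$&real vectors&up to log factors\\\hline
\end{tabular}
\end{table}

If real vectors may be uploaded, as in \cite{kgs}, part of the improvement needs no size conditions. Run the ideal process of Appendix~\ref{sec:util} with $\bar\nu_k=4d\sigma_k^2/n_k^2$, $\bar V=\sum_kp_k^2\bar\nu_k$, and any $T\ge\kappa\ln(1+1/\bar V)$. By fact (F3) and \eqref{eq:mse} below, it is $(\epsilon_k,\delta_k)$-LDP and satisfies $\E\norm{\w_T-\w^*}^2\le G^2\bar V/\lambda^2$ for all $K$, $d$, and $n_k$.

We do not compare the rates numerically. The rate in \cite{kgs} is a differential entropy per round, and its bound uses $h(\X+\Z)\le h(\X)+h(\Z)$, which can fail for differential entropy. Our $dR_k$ counts transmitted bits.

\section{Conclusion}
We determined the first-order trade-off between LDP, utility, and transmission rate for strongly convex FL with many users in high dimension. Each user contributes the larger of a Gaussian-mechanism variance and a rate-distortion term, and no interactive protocol does better under the stated conditions. This paper leaves open the constant for very small $\delta_k$, the exact rate when there are few users, and the design of efficient encoders with the same performance.

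\begin{thebibliography}{99}\small
\bibitem{mcmahan} B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Ag\"uera y Arcas, ``Communication-efficient learning of deep networks from decentralized data,'' AISTATS, 2017.
\bibitem{kgs} M. Kim, O. G\"unl\"u, and R. F. Schaefer, ``Federated learning with local differential privacy: Trade-offs between privacy, utility, and communication,'' ICASSP, 2021, arXiv:2102.04737.
\bibitem{lowy} A. Lowy and M. Razaviyayn, ``Private federated learning without a trusted server: Optimal algorithms for convex losses,'' ICLR, 2023, arXiv:2106.09779.
\bibitem{gao} C. Gao, A. Lowy, X. Zhou, and S. J. Wright, ``Private heterogeneous federated learning without a trusted server revisited,'' ICML, 2024, arXiv:2407.09690.
\bibitem{auddy} A. Auddy, X. Peng, and S. Paul, ``Statistical limits and efficient algorithms for differentially private federated learning,'' arXiv:2605.18656, 2026.
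\bibitem{salgia} S. Salgia, N. Pavlovic, Y. Chi, and Q. Zhao, ``Characterizing the accuracy-communication-privacy trade-off in distributed stochastic convex optimization,'' arXiv:2501.03222, 2025.
\bibitem{trilemma} W.-N. Chen, P. Kairouz, and A. \"Ozg\"ur, ``Breaking the communication-privacy-accuracy trilemma,'' NeurIPS, 2020.
\bibitem{isik} B. Isik, W.-N. Chen, A. \"Ozg\"ur, T. Weissman, and A. No, ``Exact optimality of communication-privacy-utility tradeoffs in distributed mean estimation,'' NeurIPS, 2023.
\bibitem{ppr} Y. Liu, W.-N. Chen, A. \"Ozg\"ur, and C. T. Li, ``Universal exact compression of differentially private mechanisms,'' NeurIPS, 2024.
\bibitem{wei} Y. Wei, A. Bienstock, and A. Polychroniadou, ``Asymptotic optimality of the high-dimensional Gaussian mechanism and improved low-dimensional mechanisms for differential privacy,'' ICML, 2026, arXiv:2606.08681.
\bibitem{zhang} N. Zhang, M. Tao, J. Wang, and F. Xu, ``Fundamental limits of communication efficiency for model aggregation in distributed learning: A rate-distortion approach,'' arXiv:2206.13984, 2022.
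\bibitem{hong} J. Hong, Z. Wang, and J. Zhou, ``Dynamic privacy budget allocation improves data efficiency of differentially private gradient descent,'' FAccT, 2022.
\bibitem{diana} K. Mishchenko, E. Gorbunov, M. Tak\'a\v c, and P. Richt\'arik, ``Distributed learning with compressed gradient differences,'' arXiv:1901.09269, 2019.
\bibitem{dqgd} C.-Y. Lin, V. Kostina, and B. Hassibi, ``Differentially quantized gradient methods,'' IEEE Trans. Inf. Theory, 2022.
\bibitem{cuff} P. Cuff, ``Distributed channel synthesis,'' IEEE Trans. Inf. Theory, 2013.
\bibitem{havasi} M. Havasi, R. Peharz, and J. M. Hern\'andez-Lobato, ``Minimal random code learning,'' ICLR, 2019.
\bibitem{dprec} A. Triastcyn, M. Reisser, and C. Louizos, ``DP-REC: Private \& communication-efficient federated learning,'' arXiv:2111.05454, 2021.
\bibitem{shah} A. Shah, W.-N. Chen, J. Ball\'e, P. Kairouz, and L. Theis, ``Optimal compression of locally differentially private mechanisms,'' AISTATS, 2022.
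\bibitem{equitz} W. H. R. Equitz and T. M. Cover, ``Successive refinement of information,'' IEEE Trans. Inf. Theory, 1991.
\bibitem{oohama} Y. Oohama, ``The rate-distortion function for the quadratic Gaussian CEO problem,'' IEEE Trans. Inf. Theory, 1998.
\bibitem{gill} R. D. Gill and B. Y. Levit, ``Applications of the van Trees inequality: A Bayesian Cram\'er--Rao bound,'' Bernoulli, 1995.
\bibitem{buv} M. Bun, J. Ullman, and S. Vadhan, ``Fingerprinting codes and the price of approximate differential privacy,'' STOC, 2014.
\bibitem{balle} B. Balle and Y.-X. Wang, ``Improving the Gaussian mechanism for differential privacy,'' ICML, 2018.
\bibitem{lm} B. Laurent and P. Massart, ``Adaptive estimation of a quadratic functional by model selection,'' Ann. Statist., 2000.
\bibitem{gdp} J. Dong, A. Roth, and W. J. Su, ``Gaussian differential privacy,'' J. R. Stat. Soc. B, 2022.
\bibitem{bbl} S. Boucheron, O. Bousquet, and G. Lugosi, ``Theory of classification: A survey of some recent advances,'' ESAIM Probab. Stat., 2005.
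\bibitem{cd} S. Chatterjee and P. Diaconis, ``The sample size required in importance sampling,'' Ann. Appl. Probab., 2018.
\bibitem{rakhlin} A. Rakhlin, O. Shamir, and K. Sridharan, ``Making gradient descent optimal for strongly convex stochastic optimization,'' ICML, 2012.
\bibitem{pj} B. T. Polyak and A. B. Juditsky, ``Acceleration of stochastic approximation by averaging,'' SIAM J. Control Optim., 1992.
\end{thebibliography}

\appendix
\section{Proof of Theorem~\ref{thm}}\label{app}

\subsection{Preliminaries}
Replacing $\ell(\w,x)$ by $(\lambda/G^2)\ell(G\w/\lambda,x)$, we assume $G=\lambda=1$ and $\mu=\kappa$. The Hessian constant becomes $MG/\lambda^2$, which we again call $M$. Then $\norm{\w^*}\le\norm{\nabla\cL(\mathbf 0)}\le1$. Since $\delta_k\le H(0,1)<1/2$, we have $\Lambda\ge\ln(2/V)\ge\ln(1/\gamma)$. We take $\gamma_0$ small enough for the numerical inequalities below. Four standard facts are used.

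\begin{itemize}
\item[(F1)] If $Y$ is a $c$-Lipschitz function of a standard Gaussian vector, then $\Pr[Y>\sqrt{\E Y^2}+c\sqrt{2x}]\le e^{-x}$.
\item[(F2)] Each of the events $\chi_d^2\le d-2\sqrt{dx}$ and $\chi^2_d\ge d+2\sqrt{dx}+2x$ has probability at most $e^{-x}$ \cite{lm}. Hence each of $\chi_d^2\le(1-\gamma)d$ and $\chi^2_d\ge(1+\gamma)d$ has probability at most $\beta:=e^{-\gamma^2d/8}$.
\item[(F3)] Answering adaptively chosen queries of fixed $\ell_2$-sensitivities $c_t$ with noise $\cN(\mathbf 0,v_t\I)$ is $(\epsilon,H(\epsilon,\sigma))$-DP for all $\epsilon\ge0$, where $\sigma^{-2}=\sum_tc_t^2/v_t$ \cite{gdp}.
\item[(F4)] Let $P_n$ be the empirical measure of $n$ independent samples from a law $P$ on $\mathbb R^d$, and let $\omega^2=\frac4n[(d+1)\ln(2n+1)+\ln(4n)]$. With probability at least $1-2/n$, all open halfspaces $A$ satisfy
\[
P(A)-P_n(A)\le\omega\sqrt{P(A)},\qquad P_n(A)-P(A)\le\omega\sqrt{P_n(A)}.
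\]
This is \cite[Theorem~5.1]{bbl} for a class of VC dimension $d+1$.
\end{itemize}

Part (ii) of the next lemma is an explicit form of the supporting-line property in \cite{wei}.

\begin{lemma}\label{lem:H}
Let $\epsilon>0$.
\begin{itemize}
\item[(i)] If $\sigma\ge1$, $\gamma\le1/4$, and $\epsilon\le\epsilon'\le(1+\gamma)\epsilon$, then $H(\epsilon',\sigma/(1+\gamma))\ge(1+\gamma/2)H(\epsilon,\sigma)$.
\item[(ii)] If $\sigma\ge3/4$ and a random variable $S\ge0$ satisfies $\E H(\epsilon,S)\le H(\epsilon,\sigma)$, then $\E S^2\ge\sigma^2$.
\item[(iii)] $H(\epsilon,\sigma)\le\exp(\epsilon/2-\epsilon^2\sigma^2/2)$ for all $\sigma\ge0$.
\end{itemize}
\end{lemma}

\begin{proof}
Differentiating in $1/\sigma$ gives
\[
H(\epsilon,\sigma)=\int_0^{1/\sigma}\varphi\Big(\frac\epsilon u-\frac u2\Big)du
=\varphi(0)\int_0^{1/\sigma}\exp\Big(\frac\epsilon2-\frac{\epsilon^2}{2u^2}-\frac{u^2}8\Big)du .
\]
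(i) In the integral for $H(\epsilon',\sigma/(1+\gamma))$, substitute $(1+\gamma)u$ for $u$. As $u\le1$, the resulting exponent is at least the one above minus $(2\gamma+\gamma^2)/8$. Finally, $(1+\gamma)e^{-(2\gamma+\gamma^2)/8}\ge1+\gamma/2$.

(ii) Put $\phi(v)=H(\epsilon,\sqrt v)$. Then $-\phi'(v)$ is a positive multiple of $v^{-3/2}\exp(-\epsilon^2v/2-1/(8v))$. Its logarithmic derivative has the sign of $1/8-3v/2-\epsilon^2v^2/2$. So $\phi$ is concave on $[0,v_*]$ and convex on $[v_*,\infty)$ for some $v_*<1/12$. The tangent at $\sigma^2$ therefore lies below $\phi$ on $[v_*,\infty)$. Its value at zero is at most $\varphi(0)/\sigma+\varphi(0)/(2\sigma)<1=\phi(0)$, so by concavity it lies below $\phi$ on $[0,v_*]$ too. Evaluate at $S^2$, take expectations, and use that the slope is negative.

(iii) If $a=\epsilon\sigma-1/(2\sigma)\ge0$, use $H\le\Phi(-a)\le e^{-a^2/2}$. Otherwise the claimed bound exceeds one.
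\end{proof}

We next describe the encoder, which is the likelihood encoder of \cite{cuff,havasi}. Fix a radius $C$ and a variance $v$, and put
\[
\rho=\frac{C^2}{dv},\qquad P_\bu=\cN(\bu,v\I),\qquad Q=\cN(\mathbf 0,v(1+\rho)\I),\qquad \Omega=\frac{dP_\bu}{dQ}.
\]
The seed provides $2^b$ independent codewords $\mathbf c_j\sim Q$. On input $\bu$ with $\norm\bu\le C$, the user draws an index $j$ with probability proportional to $\Omega(\mathbf c_j)$ and sends it using $b$ bits. In the \emph{planted experiment}, by contrast, $j$ is uniform, $\mathbf c_j\sim P_\bu$, and the other codewords are drawn independently from $Q$. There the codebook and the index together are a post-processing of one Gaussian release of $\bu$. The truncation in the following proof is as in \cite{cd}.

\begin{lemma}\label{lem:code}
Let $I=\frac d2\ln(1+\rho)$, $0<\theta\le1$, and $x>0$. If $b\ln2\ge(1+\theta)I+5x/\theta$, then the joint laws of codebook and index under the encoder and in the planted experiment differ by at most $3e^{-x}$ in total variation.
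\end{lemma}

\begin{proof}
Relative to $Q^{\otimes 2^b}$ and counting measure, the two laws have densities $\Omega(\mathbf c_j)/\sum_i\Omega(\mathbf c_i)$ and $2^{-b}\Omega(\mathbf c_j)$. Their distance is therefore $\frac12\E|2^{-b}\sum_i\Omega(\mathbf c_i)-1|$. Split $\Omega$ at a level $A$. The part below $A$ has variance at most $A$ under $Q$, and the part above $A$ has mean $P_\bu(\Omega>A)$. So the distance is at most
\[
\tfrac12\sqrt{A2^{-b}}+P_\bu(\Omega>A).
\]
For standard Gaussian $\mathbf z$, using $\norm\bu^2/v\le d\rho$,
\[
\ln\Omega(\bu+\sqrt v\,\mathbf z)\le I+\frac{2\ip\bu{\mathbf z}/\sqrt v+\rho(d-\norm{\mathbf z}^2)}{2(1+\rho)}.
\]
With probability at least $1-2e^{-x}$ we have $\ip\bu{\mathbf z}/\sqrt v\le\sqrt{2d\rho x}$ and $d-\norm{\mathbf z}^2\le2\sqrt{dx}$. Since $\rho/(1+\rho)\le\ln(1+\rho)$, the right side is then at most
\[
I+(1+\sqrt2)\sqrt{\frac{dx\rho}{1+\rho}}\le I+(2+\sqrt2)\sqrt{Ix}\le(1+\theta)I+\frac{3x}\theta .
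\]
Take $\ln A$ equal to the last expression. Then $A2^{-b}\le e^{-2x}$, and the claim follows.
\end{proof}

\subsection{The protocol}
Assume \eqref{eq:condA} and set
\[
\bar\nu_k=(1+\gamma)^2\nu_k+\frac{\gamma V}{\sum_jp_j^2},\quad
\bar V=\sum_kp_k^2\bar\nu_k,\quad
\theta=\frac\gamma{40\Lambda},\quad
\eta=e^{-3\Lambda},\quad
\zeta=\sqrt{\frac{6\Lambda}d}.
\]
Then $V\le\bar V\le(1+4\gamma)V$. With $T=\lceil\kappa\Lambda/\gamma\rceil$, condition \eqref{eq:condA} gives
\begin{equation}\label{eq:small}
\frac{\bar V}{\min\{1,\bar\nu_k\}}\le\frac{2\gamma^3}{\kappa^2\Lambda^3},\qquad \zeta\le\theta,\qquad \kappa T\le\frac{2\gamma^3}V .
\end{equation}
In particular $\bar\nu_k\ge\bar V$. Define the step size $h$ and $q=1-h$ by $q^T=\bar V/(1+\bar V)$. Then $hT\le\ln(1+1/\bar V)\le\Lambda$, so $h\le\gamma/\kappa$. The schedule is
\[
\Delta_t=h\bar Vq^{-t},\qquad s_t=\sum_{j=1}^t\Delta_j=\bar V(q^{-t}-1),\qquad\text{so that } s_T=1 .
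\]
Start from $\w_0=\mathbf 0$. Round $t=1,\dots,T$ has three steps.
\begin{enumerate}
\item From the transcript, all parties compute the predictions
\[
\hat\g_{k,t}=\frac{\sum_{j<t}\Delta_j\tilde\g_{k,j}}{\bar\nu_k+s_{t-1}}.
\]
\item User $k$ computes $\g_{k,t}=\nabla F_k(\w_{t-1})$. It lets $\bu_{k,t}$ be the projection of $\g_{k,t}-\hat\g_{k,t}$ onto the centered ball of radius
\[
C_{k,t}=(1+\zeta)\Big(\sqrt{\frac{\bar\nu_k}{\bar\nu_k+s_{t-1}}}+4\kappa q^{(t-1)/2}\Big).
\]
It encodes $\bu_{k,t}$ with a fresh codebook, radius $C_{k,t}$, and variance $v_{k,t}=\bar\nu_k/(d\Delta_t)$. The number of bits $b$ is the least one allowed by Lemma~\ref{lem:code} with $x=3\Lambda$.
\item The server adds the selected codeword to $\hat\g_{k,t}$, calls the result $\tilde\g_{k,t}$, and sets
\[
\w_t=\w_{t-1}-h\Big(\nabla r(\w_{t-1})+\sum_kp_k\tilde\g_{k,t}\Big).
\]
\end{enumerate}
The output $\hat\w$ is $\w_T$. The output $\bar\w$ is the average of $\w_{t-1}$ over $T-m<t\le T$ with weights proportional to $q^{-t}$, where $m=\lceil1/h\rceil$. Here $m\le T$, because $hT\ge q\ln(1+1/\bar V)\ge2$. An output of norm greater than $2$ is replaced by $\mathbf 0$.

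\subsection{Privacy}
Fix $k$ and replace each of its $T$ encodings by the planted experiment. Each codebook is independent of the preceding rounds, so Lemma~\ref{lem:code} applies conditionally on the past. For every dataset, the law of the entire transcript, including all codebooks, changes by at most $3T\eta$.

The modified transcript is a post-processing of $T$ adaptive Gaussian releases of the vectors $\bu_{k,t}$. Given the past, $\bu_{k,t}$ has sensitivity at most $2/n_k$, because projection is $1$-Lipschitz. Moreover,
\[
\sum_t\frac{(2/n_k)^2}{v_{k,t}}=\frac{4d}{n_k^2\bar\nu_k}\le\frac1{(1+\gamma)^2\sigma_k^2}.
\]
By (F3) and Lemma~\ref{lem:H}(i), the modified transcript is $(\epsilon_k,\delta_k/(1+\gamma/2))$-DP. Returning to the true protocol increases the second parameter by at most $3T\eta(1+e^{\epsilon_k})$. By \eqref{eq:small} and the definition of $\Lambda$, this is at most $12\gamma^3\delta_k\le\gamma\delta_k/3$. The total is at most $\delta_k$.

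\subsection{Utility}\label{sec:util}
In the \emph{ideal process} there is neither projection nor coding, and $\tilde\g_{k,t}=\g_{k,t}+\Z_{k,t}$ with independent $\Z_{k,t}\sim\cN(\mathbf 0,v_{k,t}\I)$. Thus
\[
\w_t=\w_{t-1}-h(\nabla\cL(\w_{t-1})+\Z_t),\qquad \Z_t=\sum_kp_k\Z_{k,t}\sim\cN\Big(\mathbf 0,\frac{q^t}{dh}\I\Big).
\]
We analyze this process and then transfer the bounds to the protocol.

\paragraph{Squared error.}
Let $\e_t=\w_t-\w^*$. Since $h\le1/\kappa$, the map $\w\mapsto\w-h\nabla\cL(\w)$ is $q$-Lipschitz. Hence $\E\norm{\e_t}^2\le q^2\E\norm{\e_{t-1}}^2+hq^t$. As $\norm{\e_0}\le1$ and $q+h=1$, induction gives
\begin{equation}\label{eq:mse}
\E\norm{\e_t}^2\le q^t,\qquad\text{and in particular}\qquad\E\norm{\e_T}^2\le\bar V .
\end{equation}

\paragraph{The projections are inactive.}
As a function of the standardized noise, $\norm{\e_t}$ has squared Lipschitz constant at most $\sum_{j\le t}q^{2(t-j)}hq^j/d\le q^t/d$. Let $\g_k^*=\nabla F_k(\w^*)$ and
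\[
\N_{k,t}=\bar\nu_k\g_k^*-\sum_{j<t}\Delta_j\Z_{k,j}.
\]
This vector is Gaussian with covariance $(\bar\nu_ks_{t-1}/d)\I$, and $\E\norm{\N_{k,t}}^2\le\bar\nu_k(\bar\nu_k+s_{t-1})$. By (F1), there is an event $\mathcal E$ of probability at least $1-2KT\eta$ on which, for all $k$ and $t$,
\begin{equation}\label{eq:good}
\norm{\e_t}\le(1+\zeta)q^{t/2},\qquad\norm{\N_{k,t}}\le(1+\zeta)\sqrt{\bar\nu_k(\bar\nu_k+s_{t-1})}.
\end{equation}
The prediction error is
\[
\g_{k,t}-\hat\g_{k,t}=\frac{\N_{k,t}}{\bar\nu_k+s_{t-1}}+(\g_{k,t}-\g_k^*)-\sum_{j<t}\frac{\Delta_j}{\bar\nu_k+s_{t-1}}(\g_{k,j}-\g_k^*).
\]
On $\mathcal E$ we have $\norm{\g_{k,j}-\g_k^*}\le(1+\zeta)\kappa q^{(j-1)/2}$. Also $\bar\nu_k+s_{t-1}\ge\bar Vq^{-(t-1)}$, so the $j$-th coefficient in the sum is at most $hq^{t-1-j}$. Finally,
\[
\sum_{j<t}hq^{t-1-j}q^{(j-1)/2}\le\frac{hq^{-1/2}}{1-\sqrt q}\,q^{(t-1)/2}=(1+q^{-1/2})q^{(t-1)/2}\le3q^{(t-1)/2}.
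\]
Therefore $\norm{\g_{k,t}-\hat\g_{k,t}}\le C_{k,t}$ for all $k,t$ on $\mathcal E$.

\paragraph{Transfer to the protocol.}
Replace all $KT$ encodings by planted experiments, at a cost of $3KT\eta$ in total variation. Drive the resulting process by the same $\Z_{k,t}$ as the ideal process. By induction on $t$, the two coincide on $\mathcal E$. On $\mathcal E$, neither output is replaced by zero, by \eqref{eq:good} and $q^{T-m}=\cO(\bar V)$. So there is a coupling in which, except with probability $5KT\eta$, the event $\mathcal E$ holds and the true outputs equal the ideal ones. The true outputs always have squared error at most $9$ and excess loss at most $9\kappa/2$. By \eqref{eq:small}, the exceptional event contributes $\cO(\kappa KT\eta)=\cO(\gamma V)$ to either risk. With \eqref{eq:mse}, this proves the first bound in \eqref{eq:ach1}.

\paragraph{Loss of the average.}
We use suffix averaging \cite{rakhlin} in the ideal process. Put $\Gamma_t=\cL(\w_t)-\cL(\w^*)$. Strong convexity gives $\ip{\nabla\cL(\w_t)}{\e_t}\ge\Gamma_t+\frac12\norm{\e_t}^2$, and smoothness gives $\norm{\nabla\cL(\w_t)}^2\le2\kappa\Gamma_t$. Expanding $\norm{\e_t}^2$ and using $h\kappa\le\gamma$,
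\[
2h(1-\gamma)\E\Gamma_{t-1}\le q\E\norm{\e_{t-1}}^2-\E\norm{\e_t}^2+hq^t .
\]
Multiply by $q^{-t}$ and sum over $T-m<t\le T$. By \eqref{eq:mse}, the right side sums to at most $1+hm\le2+h$. Over the same range, $h\sum_tq^{-t}=q^{-T}(1-q^m)\ge(1-e^{-1})/\bar V$. By convexity, the ideal average has expected excess loss at most
\[
\frac{2+h}{(1-\gamma)(1-e^{-1})}\cdot\frac{\bar V}2\le(3.17+\cO(\gamma))\frac V2 .
\]
This proves the second bound in \eqref{eq:ach1}.

\paragraph{Loss of the last iterate.}
We linearize as in \cite{pj}. Let $\mathbf A=\nabla^2\cL(\w^*)$, $\y_0=\mathbf 0$, and $\y_t=(\I-h\mathbf A)\y_{t-1}-h\Z_t$. For a unit eigenvector $\mathbf a$ of $\mathbf A$ with eigenvalue $a\in[1,\kappa]$, the numbers $z_t=da\,\E\ip{\mathbf a}{\y_t}^2$ satisfy
\[
z_t=(1-ha)^2z_{t-1}+haq^t .
\]
Since $0\le1-ha\le q$, induction gives $z_t\le(1-ha)q^t+haq^t=q^t$. Summing over an eigenbasis yields $\E\ip{\y_T}{\mathbf A\y_T}\le\bar V$.

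On $\mathcal E$ we have $\norm{\nabla\cL(\w_t)-\mathbf A\e_t}\le\frac M2\norm{\e_t}^2\le Mq^t$. Hence $\norm{\e_t-\y_t}\le q\norm{\e_{t-1}-\y_{t-1}}+hMq^{t-1}$, and
\[
\norm{\e_T-\y_T}\le q^T+hMTq^{T-1}\le(1+2M\Lambda)\bar V .
\]
By \eqref{eq:condA} and the assumption $M\Lambda\sqrt{\kappa V}\le\gamma$, it follows that $\norm{\mathbf A^{1/2}(\e_T-\y_T)}=\cO(\gamma\sqrt V)$ and $M\norm{\e_T}^3=\cO(\gamma V)$ on $\mathcal E$. Taylor's theorem gives $\Gamma_T\le\frac12\norm{\mathbf A^{1/2}\e_T}^2+\frac M6\norm{\e_T}^3$. By Minkowski's inequality, $\E[\Gamma_T\mathbf 1_{\mathcal E}]\le(1+\cO(\gamma))V/2$. The coupling then proves \eqref{eq:ach2}.

\subsection{Transmission rate}
Fix $k$. In round $t$, the parameter $\rho$ of Lemma~\ref{lem:code} is
\[
\rho_t=\frac{C_{k,t}^2\Delta_t}{\bar\nu_k}=(1+\zeta)^2(\sqrt{a_t}+\sqrt{a'})^2,\qquad
a_t=\frac{\Delta_t}{\bar\nu_k+s_{t-1}},\qquad a'=\frac{16\kappa^2h\bar V}{q\bar\nu_k}.
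\]
The main terms telescope:
\[
\sum_{t=1}^T\ln(1+a_t)=\ln\Big(1+\frac1{\bar\nu_k}\Big)=:J,\qquad\text{where}\quad\frac1{1+\bar\nu_k}\le J\le\min\Big\{\Lambda,\frac1{\bar\nu_k}\Big\}.
\]
By $hT\le\Lambda$ and \eqref{eq:small},
\[
Ta'\le32\kappa^2\Lambda\frac{\bar V}{\bar\nu_k}\le32\kappa^2\Lambda\frac{2\bar VJ}{\min\{1,\bar\nu_k\}}\le\frac{128\gamma^3J}{\Lambda^2}\le\theta^2J .
\]
Since $\zeta\le\theta$, we have $\rho_t\le(1+\theta)^3(a_t+a'/\theta)$. Use $\ln(1+cx+y)\le c\ln(1+x)+y$, valid for $c\ge1$ and $x,y\ge0$, to get $\sum_t\ln(1+\rho_t)\le(1+\theta)^4J$. Allowing for rounding to whole bits, the total number $B_k$ of bits satisfies
\begin{equation}\label{eq:bits}
B_k\ln2\le(1+\theta)^5\frac{dJ}2+\frac{18T\Lambda}\theta .
\end{equation}
The last term is $\theta\cdot\cO(\kappa\Lambda^4/\gamma^3)$, which is at most $\theta dR_k\ln2$ by \eqref{eq:condA}. For the first term, $\bar\nu_k\ge(1+\gamma)\nu_k$ and $(1+\bar\nu_k)J\le J+1\le2\Lambda$ give
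\[
2R_k\ln2\ge\ln\Big(1+\frac{1+\gamma}{\bar\nu_k}\Big)=J+\ln\Big(1+\frac\gamma{1+\bar\nu_k}\Big)\ge J+\frac{\gamma J}{4\Lambda}=(1+10\theta)J .
\]
Thus \eqref{eq:bits} yields $B_k\le dR_k\big[(1+\theta)^5/(1+10\theta)+\theta\big]\le dR_k$. This completes the proof of part (a).

\subsection{Converse}
The assumption $\Lambda\le\gamma^3d$ gives $\beta\le e^{-6\Lambda}$. In particular, $e^{\epsilon_k}\beta\le\gamma^2\delta_k$ and $\sqrt\beta\le\gamma^2V$. For a vector $\X$, write $\X^\circ=\X\mathbf 1\{\norm\X\le1\}$. We first record the Bayesian bound needed for one privacy-limited user.

\begin{lemma}\label{lem:priv}
Let $\sigma\ge1$ and $\delta=H(\epsilon,\sigma)$, with $e^\epsilon\beta\le\gamma^2\delta$ and $e^\epsilon d\ln(2n)\le\gamma^3\min\{1,\epsilon\}n\delta$. Let $\X_1,\dots,\X_n$ be independent with law $P=\cN(\mathbf 0,(1-\gamma)\I/d)$. Every $(\epsilon,\delta)$-DP estimator $\mathbf Y$ applied to $(\X_1^\circ,\dots,\X_n^\circ)$ satisfies
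\[
\E\Big\lVert\mathbf Y-\frac1n\sum_i\X_i^\circ\Big\rVert^2\ge(1-\cO(\gamma))\frac{4d\sigma^2}{n^2}.
\]
\end{lemma}

\begin{proof}
Put $\alpha=\gamma\min\{1,\epsilon\}/8$ and define $\epsilon'$ by $e^{\epsilon'}=e^\epsilon/(1-\alpha)^2$, so that $\epsilon\le\epsilon'\le(1+\gamma)\epsilon$. Let $b=1-3\gamma$ and $c=\epsilon'(1-\gamma)/(2bd)$. Define
\[
\psi(t)=\begin{cases}ct^2,&0\le t\le\gamma/(2c),\\ \gamma t-\gamma^2/(4c),&t>\gamma/(2c).\end{cases}
\]
This function is $\gamma$-Lipschitz. Let $\N=n\mathbf Y-\sum_j\X_j^\circ$ and $\mathbf W_i=n\mathbf Y-\sum_{j\ne i}\X_j^\circ$. Let $\mathcal G_i$ be the event $1-2\gamma\le\norm{\X_i}^2\le1$. By (F2), it fails with probability at most $2\beta$.

For fixed $\X_1,\dots,\X_n$, the condition $\ip{\mathbf W_i}{\X_i}>\psi(\norm{\mathbf W_i})$ defines a set of outputs. Apply DP to this set and to the dataset in which the $i$-th record is negated. Then average over the data and use the symmetry of $P$. This gives
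\begin{equation}\label{eq:flip}
\Pr[\mathcal G_i,\ \ip{\mathbf W_i}{\X_i}>\psi(\norm{\mathbf W_i})]\le e^\epsilon\Pr[\mathcal G_i,\ -\ip{\mathbf W_i}{\X_i}>\psi(\norm{\mathbf W_i})]+\delta .
\end{equation}
Consider the random halfspaces
\[
A_+=\{x:\ip\N x>\psi(\norm\N)-b\},\qquad A_-=\{x:-\ip\N x>\psi(\norm\N)+b\}.
\]
On $\mathcal G_i$ we have $\mathbf W_i=\N+\X_i$ and $|\psi(\norm{\mathbf W_i})-\psi(\norm\N)|\le\gamma$. Hence, on $\mathcal G_i$, the event $\X_i\in A_+$ implies the event on the left of \eqref{eq:flip}, and the event on the right implies $\X_i\in A_-$. Averaging over $i$,
\[
\E P_n(A_+)\le e^\epsilon\E P_n(A_-)+\delta+2\beta .
\]
Fact (F4) is uniform over halfspaces, so it applies to $A_\pm$ although they depend on the data. Together with $\omega\sqrt u\le\alpha u+\omega^2/(4\alpha)$, it gives
\[
P_n(A_+)\ge(1-\alpha)P(A_+)-\frac{\omega^2}{4\alpha},\qquad(1-\alpha)P_n(A_-)\le P(A_-)+\frac{\omega^2}{4\alpha},
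\]
except with probability $2/n$. The hypotheses therefore imply
\begin{equation}\label{eq:pop}
(1-\alpha)\E[P(A_+)-e^{\epsilon'}P(A_-)]\le\delta+\cO\big(e^\epsilon(\omega^2/\alpha+\beta)\big)=(1+\cO(\gamma^2))\delta .
\end{equation}

Let $S=\norm\N\sqrt{(1-\gamma)/d}\,/(2b)$. For fixed $\N$ and $x\sim P$, the variable $\ip\N x$ is Gaussian with standard deviation $2bS$. Our choice of $c$ gives $c\norm\N^2=2b\epsilon'S^2$. If $\norm\N\le\gamma/(2c)$, it follows that
\[
P(A_+)-e^{\epsilon'}P(A_-)=H(\epsilon',S).
\]
If $\norm\N>\gamma/(2c)$, then both $\psi(\norm\N)$ and $c\norm\N^2$ are at least $\gamma\norm\N/2$. In this case $P(A_-)\le\beta$ and $\epsilon'S\ge\gamma\sqrt d/2$, so $H(\epsilon',S)\le e^{\epsilon'/2}\beta$ by Lemma~\ref{lem:H}(iii). In both cases
\[
P(A_+)-e^{\epsilon'}P(A_-)\ge H(\epsilon',S)-2e^{\epsilon'}\beta .
\]
By \eqref{eq:pop} and Lemma~\ref{lem:H}(i),
\[
\E H(\epsilon',S)\le(1+\gamma/2)\delta\le H(\epsilon',\sigma/(1+\gamma)).
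\]
Lemma~\ref{lem:H}(ii) gives $\E S^2\ge\sigma^2/(1+\gamma)^2$. Since $\norm\N^2=4b^2dS^2/(1-\gamma)$, the claim follows.
\end{proof}

\paragraph{The prior.}
For the loss in part (b), $\w^*=\sum_kp_k\bar x_k$, where $\bar x_k$ is the mean of $\mathcal D_k$. Give each privacy-limited user independent records as in Lemma~\ref{lem:priv}. Let $\cQ$ be the set of rate-limited users and put $v=1-2\gamma$. Independently, draw $\Theta\sim\cN(\mathbf 0,\I/d)$ and $\xi_k\sim\cN(\mathbf 0,v\I/d)$ for $k\in\cQ$, and set
\[
\X_k=a_k\Theta+\xi_k,\qquad a_k=p_k\nu_k\sqrt{\frac v{\gamma V}} .
\]
User $k\in\cQ$ holds $n_k$ copies of $\X_k^\circ$. By \eqref{eq:condR}, $a_k^2\le\gamma v$, so $\E\norm{\X_k}^2\le1-\gamma$.

Given the seed, the probability of any bit sequence is a product of $K$ factors, the $k$-th depending on the data only through $\mathcal D_k$. Hence groups of users whose variables are independent under the prior remain independent given $\Pi$. Writing $\operatorname{mmse}(\mathbf Y)=\E\norm{\mathbf Y-\E[\mathbf Y|\Pi]}^2$, we obtain
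\begin{equation}\label{eq:split}
\E\norm{\hat\w-\w^*}^2\ge\sum_{k\notin\cQ}p_k^2\operatorname{mmse}(\bar x_k)+\operatorname{mmse}\Big(\sum_{k\in\cQ}p_k\X_k^\circ\Big).
\end{equation}
For $k\notin\cQ$, the estimator $\E[\bar x_k|\Pi]$ is $(\epsilon_k,\delta_k)$-DP as a function of $\mathcal D_k$, after averaging over the other users' data. Lemma~\ref{lem:priv} and \eqref{eq:condP} give
\begin{equation}\label{eq:P}
\operatorname{mmse}(\bar x_k)\ge(1-\cO(\gamma))\nu_k .
\end{equation}

\paragraph{Rate-limited users.}
Let $\tilde\xi_k=\xi_k-\E[\xi_k|\Pi,\Theta]$ and $m_k=\E\norm{\tilde\xi_k}^2\le v$. Condition on $\Theta$, the seed, and the data and coins of all other users. These variables are jointly independent of $\xi_k$, and given them $\Pi$ takes at most $2^{dR_k}$ values. So the mutual information between $\xi_k$ and $(\Pi,\Theta)$ is at most $dR_k$ bits. The Gaussian distortion-rate function gives
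\begin{equation}\label{eq:rd}
m_k\ge v4^{-R_k}=\frac{v\nu_k}{1+\nu_k}.
\end{equation}

All remaining sums run over $\cQ$. Define
\[
\mathbf S=\sum_kp_k\X_k,\qquad\mathbf E=\mathbf S-\E[\mathbf S|\Pi],\qquad\mathbf U=-\Theta+\frac1v\sum_ka_k\xi_k .
\]
The centered vector $\mathbf U$ is jointly Gaussian with the $\X_k$ and uncorrelated with each of them. It is thus independent of $((\X_k)_{k\in\cQ},\Pi)$, and $\E\ip{\mathbf E}{\mathbf U}=0$. Let $\bar{\mathbf E}$ and $\bar{\mathbf U}$ denote conditional expectations given $(\Pi,\Theta)$, so that
\[
\mathbf E=\bar{\mathbf E}+\sum_kp_k\tilde\xi_k,\qquad\mathbf U=\bar{\mathbf U}+\frac1v\sum_ka_k\tilde\xi_k .
\]
Given $\Theta$, the users' variables are independent. By the product form above, the $\tilde\xi_k$ are independent and centered given $(\Pi,\Theta)$. Therefore
\[
\E\norm{\mathbf E}^2=\E\norm{\bar{\mathbf E}}^2+\sum_kp_k^2m_k,\quad
\E\ip{\bar{\mathbf E}}{\bar{\mathbf U}}=-\sum_k\frac{p_ka_km_k}v,\quad
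\E\norm{\bar{\mathbf U}}^2=1+\sum_k\frac{a_k^2(v-m_k)}{v^2}.
\]
The Cauchy--Schwarz inequality now gives
\[
\operatorname{mmse}(\mathbf S)\ge\sum_kp_k^2m_k+\frac{\big(\sum_kp_ka_km_k/v\big)^2}{1+\sum_ka_k^2(v-m_k)/v^2}.
\]
The right side increases in each $m_k\in[0,v]$, so we may substitute \eqref{eq:rd}. With $W=\sum_kp_k^2\nu_k^2/(1+\nu_k)$, and using $W^2/(\gamma V+W)\ge W-\gamma V$,
\[
\operatorname{mmse}(\mathbf S)\ge v\sum_k\frac{p_k^2\nu_k}{1+\nu_k}+\frac{vW^2}{\gamma V+W}\ge v\Big(\sum_kp_k^2\nu_k-\gamma V\Big).
\]

It remains to account for the truncation. By (F2) and $\E\norm{\X_k}^4\le3$, we have $\E\norm{\X_k-\X_k^\circ}^2\le\sqrt{3\beta}\le2\gamma^2V$. Since $\sum_kp_k\le1$, replacing $\mathbf S$ by $\sum_kp_k\X_k^\circ$ changes $\sqrt{\operatorname{mmse}}$ by at most $\gamma\sqrt{2V}$. Hence
\[
\operatorname{mmse}\Big(\sum_{k\in\cQ}p_k\X_k^\circ\Big)\ge\sum_{k\in\cQ}p_k^2\nu_k-\cO(\gamma)V .
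\]
With \eqref{eq:split} and \eqref{eq:P}, the average of $\norm{\hat\w-\w^*}^2$ under the prior is at least $(1-\cO(\gamma))V$. Some realization of the datasets has at least this risk, which proves \eqref{eq:conv}. \qed

\end{document}
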